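# The ISO Problem under Arbitrary Private Noise: Constant-Factor Efficiency of Forward Markets for Damped Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Independent System Operator (ISO) must balance supply and demand among dynamic agents whose models, costs and observations are private. The bidding schemes of Singh, Kumar and Xie need either exponentially many contingent prices and a public noise law, or linear quadratic agents with independent Gaussian noises. We ask what ordinary forward contracts can guarantee when the noises have an arbitrary joint law.

We consider linear time-invariant agents that are minimum phase and free of resonances, observe their own current noise, and have even convex costs growing between two powers larger than one. For a horizon of $T$ periods we give a fixed list of fewer than $2T$ forward contracts, and a rule by which each agent submits one bid curve per contract. On every noise path, the cost is within a constant factor of that of a planner who knows all models and the entire future. The same bound holds in expectation at every price-taking equilibrium of risk-neutral agents, whatever their private signals. The constant depends only on a damping parameter and the two growth exponents.

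If contracts reach only $H$ periods ahead, an equilibrium can lose a factor of order $\sqrt{T/H}$. For quadratic storage and thermal agents trading the full forward curve at square-integrable prices, the worst-case factor is exactly $2$.

## I. Introduction

An electricity market has to coordinate devices that have memory. A battery that discharges now cannot discharge later, a building stays cool after its air conditioner stops, and a generator pays to change its output. The right action for such an agent depends on future prices. These depend in turn on wind, weather and demand that other agents observe privately. The ISO would like to run this system through prices, without collecting models or observations.

Singh, Kumar and Xie [1], [2] call this the ISO Problem and give two solutions. For general convex agents, they quote a price at every node of the uncertainty tree. This tree grows exponentially with the horizon, and its law must be public. For linear quadratic Gaussian (LQG) agents with independent noises, they show that a forward price curve, revised every period, suffices.

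Neither solution covers the usual situation, in which noises are dependent, their joint law is not public, and only non-contingent contracts are traded. Markets are then incomplete and information is asymmetric, so the first welfare theorem does not apply. It is not evident that the loss even stays bounded as the system grows.

We show that it does for damped linear agents that see their own current noise and have even convex costs of superlinear power growth (Assumptions 1 and 2).

1. Fewer than $2T$ uniform-price auctions, without iteration or forecasting, come within a constant factor of perfect foresight on every noise path (Theorem 1). The constant is independent of the number of agents, the horizon, the time constants and the relative sizes of the costs.
2. The same contracts give an approximate first welfare theorem. The bound holds in expectation at every price-taking equilibrium, under every information structure (Theorem 2).
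3. No market with a bounded look-ahead window has the latter property (Theorem 3).
4. For quadratic storage and thermal agents trading the full forward curve, the optimal factor is $2$ (Theorem 4).

We also show that damping, evenness and the upper growth bound cannot be dropped (Theorem 5).

## II. System Model

The grid has $M$ agents and is described as follows.

1. *Time* runs over $t=1,\ldots,T$, and sequences vanish for $t\le0$. We write $\delta_t$ for the unit pulse at $t$ and $z$ for the unit delay. A power series in $z$ acts as a causal filter.

2. *Agents.* Agent $i$ consumes $U_i(t)\in\mathbb R$, negative for supply. This may be read as a deviation from a day-ahead schedule. The agent has a finite nonempty set $\mathcal C_i$ of outputs, such as stored energy, temperature, power and ramp rate:
$$X_c=G_c(z)\,(U_i-N_c),\qquad c\in\mathcal C_i .$$
Here $G_c$ is a real rational function with $0<|G_c(0)|<\infty$. Since $G_c$ has a causal inverse, the noise $N_c$ can represent an initial state, a state disturbance or a moving target.

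3. *Costs.* The cost of agent $i$ and the system cost are
$$J_i(U_i)=\sum_{c\in\mathcal C_i}\sum_{t=1}^T\varphi_c(X_c(t)),\qquad J=\sum_iJ_i .$$

4. *Randomness.* When acting at time $t$, agent $i$ has information $\mathcal F_i(t)$. This filtration contains its own noises up to and including time $t$, and may contain any other signals. Whenever we take expectations, we assume only that $\mathbb E J_i(0)<\infty$.

5. *Energy balance* requires $\sum_iU_i(t)=0$ for all $t$.

6. *A market* is a finite set of contracts. Contract $I$ is traded on date $t_I$ at price $\pi_I$. It delivers a deterministic profile $\beta_I$ that vanishes before $t_I$, and deliveries after $T$ are ignored. An agent buying quantities $y_I$ consumes $\sum_Iy_I\beta_I$ and pays $\sum_I\pi_Iy_I$. On each date, some contract traded on that date must deliver a nonzero amount immediately. Thus every balanced causal dispatch can be realized by causal trades that sum to zero.

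**Assumption 1 (Damping).** Each $G_c$ has no poles or zeros in $|z|<1$, and satisfies $|(1-z)G_c'(z)|\le\kappa|G_c(z)|$ there.

This bounds the slope of the Bode plot and leaves the time constants free. For $a\in[0,1]$ we have $|a(1-z)|\le|1-az|$ on the disc, so each factor $(1-az)^{\pm1}$ contributes at most $1$ to $\kappa$. In particular, storage, leaky storage and ramping have $\kappa=1$. A complex $a$ with $|1-a|\le L(1-|a|)$ contributes at most $1+L$.

Storage and thermal models of the form
$$G(z)=\sum_l\frac{w_l}{1-a_lz},\qquad w_l>0,\quad a_l\in[0,1],\tag{1}$$
satisfy the assumption with $\kappa=\sqrt2$ regardless of their order, because the summands lie in a common quadrant.

**Assumption 2 (Costs).** Each $\varphi_c$ is even, convex, differentiable and not identically zero. For fixed $1<p\le2\le q<\infty$,
$$p\,\varphi_c(s)\le s\varphi_c'(s)\le q\,\varphi_c(s).$$

Thus $\varphi_c(s)/s^p$ is nondecreasing and $\varphi_c(s)/s^q$ is nonincreasing for $s>0$. Any positive combination of powers $|s|^r$ with $p\le r\le q$ qualifies.

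## III. The ISO Problem

The benchmark of [1] is a controller that knows all models and pools all observations:
$$J_{\rm cen}=\inf\Big\{\mathbb E J:\ \sum_iU_i=0,\ \ U(t)\text{ is }\textstyle\bigvee_i\mathcal F_i(t)\text{-measurable}\Big\}.$$
Our upper bounds use a stronger benchmark. For each noise path, let
$$J^\star=\min\Big\{J:\ \sum_iU_i=0\Big\},$$
and let $U^\star$ be a minimizer. This is the cost under perfect foresight, so $\mathbb E J^\star\le J_{\rm cen}$.

## IV. Problem Statement, Key Questions and Goals

We address three questions.

1. Can a short list of contracts, chosen without knowing the agents' individual models or the noise law, keep the cost within a fixed factor of $J_{\rm cen}$?
2. Does the guarantee survive when each agent uses its private information to minimize its own expected net cost at the market prices?
3. How much can the forward curve used for LQG agents lose when the noises are no longer independent and Gaussian?

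## V. Related Works

The closest work is [1], [2]. Its LQG theorem gives exact optimality for arbitrary linear dynamics. We restrict the dynamics and accept a constant factor, in exchange for arbitrary noises and non-quadratic costs.

Our equilibrium concept is that of Radner [3]. Incomplete markets [4] and asymmetric information [5] are known to cause inefficiency. Forward contracts can replace contingent ones when spot prices span the states [6]. We know of no earlier bound on the loss for dynamic agents that is uniform over information structures.

Theorem 1 is also a result in competitive control. Shi et al. [7] allow time-varying costs, but their ratio can grow without bound as the strong convexity constant tends to zero. Goel and Hassibi [8] and Sabag, Lale and Hassibi [9] compute the best ratio for a given linear quadratic system. These controllers are centralized and use the full model. Li et al. [10] study the price of causality under hard limits. Barooah, Bušić and Meyn [11] propose dividing balancing duty by frequency band.

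Several of our tools are borrowed. The contracts form a causal version of the Laplacian pyramid [12]. Their analysis follows Littlewood–Paley theory [13], in which one-sided reproducing formulas were used by Rychkov [14]. The bids resemble greedy online load balancing [15]. Comparing an equilibrium with a fixed deviation is the smoothness method [16]. Section X uses the classical extension by reflection [17].

## VI. A Tree of Forward Contracts

We replace the tree of noise histories by a tree of time intervals. Fix $k=\lceil\kappa\rceil+3$. For $h=1,2,4,\ldots$, put
$$S_h=\frac{1+z+\cdots+z^{h-1}}h,\qquad W_h=\frac{1+z^h}2,\qquad D_h=h(1-z).$$
Then $D_hS_h=1-z^h$ and $S_{2h}=S_hW_h$.

Let $\mathcal I$ consist of the integer intervals $I=[t,t+h)$ with $1\le t\le T$ and $h$ a power of two dividing $t$. Any two are nested or disjoint, and $|\mathcal I|=\sum_h\lfloor T/h\rfloor<2T$. The *tree contract* $I$ is traded on date $t$ and delivers
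$$\beta_I=B_h\mathbf 1_I=hD_h^kS_h^{2k}\delta_t,\qquad B_h=(1-z^h)^kS_h^{k-1}.$$
This is an oscillation with zero net energy, lasting at most $2kh$ periods. At least $T$ contracts are needed merely to span all dispatches.

We next express any sequence in these contracts. Let $P$ be the Taylor polynomial of degree $2k-1$ of $s^{-2k-1}$ at $s=1$. Define
$$E_h^\pm=W_h^{2k}\pm\Big(\frac{1-z^h}2\Big)^{2k},\qquad R_h^\pm=P(S_h)-E_h^\pm W_hP(S_{2h}).$$
Modulo $(1-z)^{2k}$ we have
$$E_h^\pm\equiv W_h^{2k},\qquad P(S_h)\equiv S_h^{-2k-1},\qquad P(S_{2h})\equiv(S_hW_h)^{-2k-1}.$$
So $R_h^\pm$ is divisible by $(1-z)^{2k}$, and $A_h^\pm=R_h^\pm/D_h^k$ is a polynomial. For $I=[t,t+h)$, set
$$\alpha_I(x)=(S_hA_h^\sigma x)(t),$$
where $\sigma$ is $+$ if $t/h$ is even and $-$ otherwise. This linear functional uses only the values of $x$ up to the trading date.

**Lemma 1.** Every sequence satisfies $x=\sum_{I\in\mathcal I}\alpha_I(x)\beta_I$ on $[1,T]$.

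*Proof.* Let $(\Pi_hv)(t)$ equal $hv(t)$ if $h\mid t$, and $0$ otherwise. Put $Q_h=S_h^{2k}\Pi_hS_hP(S_h)$. Then $Q_1$ is the identity, and $Q_hv$ vanishes before time $h$. Hence
$$v=\sum_{h\le T}(Q_h-Q_{2h})v\quad\text{on }[1,T].$$
For any sequence $f$, the sequence $W_h^{2k}\Pi_{2h}f$ is supported on multiples of $h$. At such a time $t$, only binomial terms of one parity contribute, and its value is $h(E_h^\sigma f)(t)$. Using $S_{2h}=S_hW_h$, we obtain
$$(Q_h-Q_{2h})v=\sum_{t:\,h\mid t}(S_hR_h^\sigma v)(t)\;hS_h^{2k}\delta_t .$$
Take $v=(1-z)^{-k}x$, apply $(1-z)^k$, and sum over $h$. Terms with $t>T$ do not affect $[1,T]$. ∎

Given $G$, let $g_h=|G(1-1/h)|$ be its gain at time scale $h$. For an array $v=(v_I)$, define
$$[v]_G(s)=\Big(\sum_{I\ni s}g_{|I|}^2v_I^2\Big)^{1/2}.$$
The next lemma shows that these gains summarize the dynamics up to a constant.

**Lemma 2.** There is $C_0=C_0(\kappa,p,q)$ such that, for all $G$ and $\varphi$ satisfying Assumptions 1 and 2, all arrays $v$ and all sequences $x$,
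$$\sum_{t=1}^T\varphi\Big(\Big(G\sum_Iv_I\beta_I\Big)(t)\Big)\le C_0\sum_{s\in\mathbb Z}\varphi\big([v]_G(s)\big),\tag{2}$$
$$\sum_{s\in\mathbb Z}\varphi\big([\alpha(x)]_G(s)\big)\le C_0\sum_{t=1}^T\varphi\big((Gx)(t)\big).\tag{3}$$

*Proof.* Constants implied by $\lesssim$ depend only on $\kappa,p,q$ and the exponent of the norm in use. For $|z|<1$, write $\tau=h|1-z|$.

*Step 1: the polynomials.* Call a family of polynomials $F_h$ *tame* if $\deg F_h\lesssim h$ and $|F_h|\lesssim1$ on the disc. Bernstein's inequality, $\sup|F'|\le(\deg F)\sup|F|$ on the disc, gives $|F_h'|\lesssim h$. It follows that $F_h/D_h$ is tame whenever $F_h$ is tame and $F_h(1)=0$. It also follows that, for integers $|j|\le k$,
$$|D_h^jF_h|+|(1-z)(D_h^jF_h)'|\lesssim\tau^j(1+\tau).$$
In each of the factorizations
$$A_h^\pm=D_h^k\,\frac{R_h^\pm}{D_h^{2k}}=D_h^{-k}R_h^\pm,\qquad B_h=D_h^kS_h^{2k-1}=D_h^{1-k}(1-z^h)^{2k-1},$$
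the second factor is tame. Use the first form for $\tau\le1$ and the second for $\tau>1$. For $F\in\{A_h^\pm,B_h\}$ this gives
$$|F|+|(1-z)F'|\lesssim\min(\tau^k,\tau^{2-k}).$$

*Step 2: the dynamics.* The map $\zeta=\log(1-z)$ sends the disc onto the convex set
$$\{|\operatorname{Im}\zeta|<\pi/2,\ \ \operatorname{Re}\zeta<\log(2\cos\operatorname{Im}\zeta)\}.$$
By Assumption 1, $\log G$ is $\kappa$-Lipschitz in $\zeta$. Comparing $z$ with $1-1/h$ yields
$$|G(z)/g_h|^{\pm1}\le e^{\kappa\pi/2}\max(\tau,1/\tau)^\kappa .$$
Put $m_h^0=GB_h/g_h$ and $m_h^\pm=g_hA_h^\pm/G$. Since $k\ge\kappa+3$, each of these three families satisfies
$$|m_h|+|(1-z)m_h'|\lesssim\min(\tau,1/\tau).\tag{4}$$
The right side sums to at most $4$ over dyadic $h$. Each $m_h$ is rational and bounded, so it is a stable filter and (4) extends to the unit circle.

*Step 3: norm bounds.* We use two classical results, valid for $1<a<\infty$.

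- *Marcinkiewicz multiplier theorem* [18]. A filter whose frequency response satisfies $|m(\omega)|+|\omega m'(\omega)|\le1$ for $0<|\omega|\le\pi$ has norm $\lesssim1$ on $\ell^a(\mathbb Z)$.
- *Fefferman–Stein inequality* [19]. Let $\mathcal Mf(s)$ be the supremum of the averages of $|f|$ over intervals containing $s$. Then $\|(\sum_j(\mathcal Mf_j)^2)^{1/2}\|_a\lesssim\|(\sum_jf_j^2)^{1/2}\|_a$. The version on $\mathbb Z$ follows from that on $\mathbb R$ by using step functions.

By (4), the filter $\sum_{h\le T}\pm m_h$ has norm $\lesssim1$ on $\ell^a$ for every choice of signs, and so does its adjoint. Averaging over signs with Khintchine's inequality gives the first bound below. The second follows by duality from the first, applied to the adjoints:
$$\Big\|\Big(\sum_h|m_hf|^2\Big)^{1/2}\Big\|_a\lesssim\|f\|_a,\qquad\Big\|\sum_hm_hf_h\Big\|_a\lesssim\Big\|\Big(\sum_hf_h^2\Big)^{1/2}\Big\|_a .$$
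Therefore the sublinear operators
$$\mathcal T_1(f_h)_h=\Big|\sum_hm_h^0f_h\Big|,\qquad\mathcal T_2f=2\Big(\sum_{h,\pm}(\mathcal Mm_h^\pm f)^2\Big)^{1/2}$$
have norm $\lesssim1$ for every $1<a<\infty$.

*Step 4: general costs.* Let $\mathcal T$ be either operator, and take $a=(1+p)/2$ and $b=q+1$. Splitting $f$ at level $u$ gives
$$\#\{\mathcal Tf>2u\}\lesssim u^{-a}\sum_{|f|>u}|f|^a+u^{-b}\sum_{|f|\le u}|f|^b .$$
Multiply by $\varphi'(u)\le q\varphi(u)/u$ and integrate over $u>0$. Assumption 2 gives
$$r^a\int_0^r\frac{\varphi(u)}{u^{a+1}}\,du\le\frac{\varphi(r)}{p-a},\qquad r^b\int_r^\infty\frac{\varphi(u)}{u^{b+1}}\,du\le\frac{\varphi(r)}{b-q},$$
and $\varphi(2u)\le2^q\varphi(u)$. Hence
$$\sum_s\varphi(\mathcal Tf(s))\lesssim\sum_s\varphi(|f(s)|).\tag{5}$$

For (2), apply (5) to $\mathcal T_1$ with $f_h=\sum_{|I|=h}g_hv_I\mathbf 1_I$.

For (3), let $f$ be $Gx$ truncated to $[1,T]$, and let $I=[t,t+h)$. By causality, $g_h\alpha_I(x)$ is the average of $m_h^\sigma f$ over $(t-h,t]$. Its absolute value is thus at most $2(\mathcal Mm_h^\sigma f)(s)$ for each $s\in I$. So $[\alpha(x)]_G\le\mathcal T_2f$, and (5) applies. ∎

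## VII. The Bidding Scheme

Contracts are auctioned by date, and from longest to shortest within a date. When $I$ comes up, all contracts that strictly contain it have already cleared.

*Bid Function.* Write $g_{c,h}$ for the gains of $G_c$. For each cleared contract $I'$ and each of its outputs $c$, agent $i$ records
$$d_{c,I'}=g_{c,|I'|}\big(y_{i,I'}-\alpha_{I'}(N_c)\big).$$
For the current contract $I$, of length $h$, it forms
$$b_{i,I}(y)=h\sum_{c\in\mathcal C_i}\varphi_c\Bigg(\sqrt{g_{c,h}^2\big(y-\alpha_I(N_c)\big)^2+\sum_{I'\supsetneq I}d_{c,I'}^2}\Bigg).\tag{6}$$
Its bid curve maps a price $\pi$ to the minimizers of $b_{i,I}(y)+\pi y$. The curve uses only the agent's own model, noises and earlier trades.

*Clearing Price.* Each $b_{i,I}$ is convex, differentiable and superlinear. Hence $\sum_ib_{i,I}(y_i)$ has a minimum subject to $\sum_iy_i=0$, and its Lagrange multiplier clears the bid curves.

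**Algorithm 1.** For $t=1,\ldots,T$:

1. Each agent observes its current noises.
2. For each power of two $h$ dividing $t$, in decreasing order, the agents submit bid curves for $I=[t,t+h)$. The ISO announces a clearing price and quantities.
3. Agent $i$ consumes $U_i(t)=\sum_Iy_{i,I}\beta_I(t)$.

Every auction clears, so energy balance holds exactly. The horizon need not be known in advance.

## VIII. The Deterministic Case

We first fix an arbitrary noise path, revealed one period at a time. Put
$$\Gamma=\frac{2q}{\sqrt{p-1}},\qquad C=\Gamma^qC_0^2 .$$
The constant $C$ depends only on $\kappa$, $p$ and $q$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 achieves $J\le CJ^\star$ for all $M$, all $T$ and every noise path.

The proof rests on a guarantee for one agent facing arbitrary prices. We begin with an inequality along one branch of the tree.

**Lemma 3.** Let $\varphi$ satisfy Assumption 2, and let $d,d^*\in\mathbb R^n$. Put $r_j=(d_1^2+\cdots+d_j^2)^{1/2}$ and $\gamma_j=d_j\varphi'(r_j)/r_j$, with $\gamma_j=0$ if $r_j=0$. Then, with $|\cdot|$ the Euclidean norm,
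$$\sum_j\gamma_j(d_j-d_j^*)\ge\tfrac12\varphi(|d|)-\tfrac12\varphi(\Gamma|d^*|).$$

*Proof.* We may assume $r=|d|>0$ and omit indices with $r_j=0$. Put $r_0=0$. By convexity,
$$\gamma_jd_j=\frac{r_j^2-r_{j-1}^2}{r_j}\varphi'(r_j)\ge(r_j-r_{j-1})\varphi'(r_j)\ge\varphi(r_j)-\varphi(r_{j-1}).$$
Thus $\sum_j\gamma_jd_j\ge\varphi(r)$.

Next, $\varphi'(r_j)\le q\varphi(r)r_j^{p-1}/r^p$. Since $u\mapsto u^{p-1}$ is concave,
$$|\gamma|^2\le\frac{q^2\varphi(r)^2}{r^{2p}}\sum_j(r_j^2-r_{j-1}^2)\,r_j^{2p-4}\le\frac{q^2\varphi(r)^2}{(p-1)r^2}.$$
So $\sum_j\gamma_jd_j^*\le\frac12\Gamma|d^*|\varphi(r)/r$. As $\varphi(u)/u$ is nondecreasing, this is at most $\frac12\max\{\varphi(r),\varphi(\Gamma|d^*|)\}$. ∎

**Lemma 4.** Suppose agent $i$ answers arbitrary prices $\pi_I$, $I\in\mathcal I$, with quantities $y_I$ on its bid curves. Let $U_i=\sum_Iy_I\beta_I$. Then for every sequence $V$,
$$J_i(U_i)+2C_0\sum_I\pi_Iy_I\le CJ_i(V)+2C_0\sum_I\pi_I\alpha_I(V).\tag{7}$$

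*Proof.* Put $d^*_{c,I}=g_{c,|I|}\alpha_I(V-N_c)$ and $r_{c,I}^2=\sum_{I'\supseteq I}d_{c,I'}^2$. Multiplying the condition $-\pi_I=b_{i,I}'(y_I)$ by $y_I-\alpha_I(V)$ gives
$$-\pi_I\big(y_I-\alpha_I(V)\big)=\sum_{s\in I}\sum_{c\in\mathcal C_i}\frac{\varphi_c'(r_{c,I})}{r_{c,I}}\,d_{c,I}\,(d_{c,I}-d^*_{c,I}).$$
Sum over $I$. For fixed $s$ and $c$, apply Lemma 3 to the chain of intervals containing $s$, longest first. The result is
$$-\sum_I\pi_I\big(y_I-\alpha_I(V)\big)\ge\frac12\sum_{c,s}\varphi_c\big([y-\alpha(N_c)]_{G_c}(s)\big)-\frac{\Gamma^q}2\sum_{c,s}\varphi_c\big([\alpha(V-N_c)]_{G_c}(s)\big).$$
By Lemma 1, $U_i-N_c=\sum_I(y_I-\alpha_I(N_c))\beta_I$ on $[1,T]$. The first sum on the right is therefore at least $J_i(U_i)/C_0$, by (2). The second is at most $C_0J_i(V)$, by (3). Multiply by $2C_0$ and rearrange. ∎

*Proof of Theorem 1.* Take $V=U_i^\star$ in (7) and sum over $i$. The payments on the left cancel because the auctions clear. Those on the right cancel because $\alpha_I$ is linear and common to all agents, and $\sum_iU_i^\star=0$. ∎

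## IX. Privately Observed Noise

We now prescribe no bidding rule. Agents may forecast, speculate and learn from prices.

Given random prices, let $\mathcal G_i(t)$ be generated by $\mathcal F_i(t)$ and all prices dated up to $t$. A *strategy* of agent $i$ chooses a $\mathcal G_i(t_I)$-measurable quantity of each contract. Its net cost is
$$Z_i=J_i\Big(\sum_Iy_{i,I}\beta_I\Big)+\sum_I\pi_Iy_{i,I}.$$

**Definition 1 (Equilibrium).** Prices and strategies form an equilibrium if every contract clears, every $Z_i$ is integrable, and no agent has a strategy with smaller expected net cost at these prices.

A market *spans the tree* if each tree contract is, on $[1,T]$, a linear combination of market contracts with the same date. The tree market itself is an example, and so is any market containing it.

**Theorem 2.** Under Assumptions 1 and 2, every equilibrium of a market that spans the tree satisfies
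$$\mathbb E J\le C\,\mathbb E J^\star\le C\,J_{\rm cen},$$
whatever the joint law of the noises and signals.

*Proof.* Fix one way of assembling each tree contract, and let $\pi_I$ be the resulting price. Consider the following alternative for agent $i$. It trades only tree contracts, and buys the smallest minimizer of $b_{i,I}(y)+\pi_Iy/(2C_0)$. This is a strategy, since it is a measurable function of the agent's own noises and the prices so far.

By Lemma 4, its net cost $\hat Z_i$ satisfies, on every sample path and for every $V$,
$$\hat Z_i\le CJ_i(V)+\sum_{I\in\mathcal I}\pi_I\alpha_I(V).$$
Taking $V=0$ bounds $\hat Z_i$ above by an integrable variable. Its expectation therefore exists, and $\mathbb E Z_i\le\mathbb E\hat Z_i$ in equilibrium. Taking $V=U_i^\star$ and summing gives $\sum_i\hat Z_i\le CJ^\star$. Finally, $\sum_iZ_i=J$ because the equilibrium trades clear. ∎

Prices need not reveal the agents' signals. If agent $i$ optimizes only to within $\epsilon_i$, the same proof adds $\sum_i\epsilon_i$ to the bound.

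*Remark 1 (Other costs).* Suppose the true costs lie between $J_i/\Lambda$ and $J_i$. Then (7) holds for them with $\Lambda C$ in place of $C$, and so do Theorems 1 and 2. This allows bounded asymmetry, time variation and nonconvexity.

*Remark 2 (Networks).* Let $U_i(t)$ be a vector and $X_c=G_c(e_c^\top U_i-N_c)$, where the $e_c$ span the agent's input space. Let the constraint be $\sum_iL_iU_i(t)=0$ for constant matrices $L_i$, as in DC power flow. Replace $y$ by $e_c^\top y$ in (6), and the payment by $\pi_I^\top L_iy$. Both proofs go through with the same $C$.

Long maturities are essential in Theorem 2. The case $H=1$ below is the spot market.

**Theorem 3.** Let $1\le H\le T$, and suppose each contract delivers only during $[t_I,t_I+H)$. There are two agents with quadratic costs, $\kappa=1$ and Gaussian noises and signals, and an equilibrium, for which
$$\mathbb E J\ge\tfrac16\sqrt{T/H}\;J_{\rm cen}.$$

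*Proof.* Let $b=\sqrt{T/H}$, and let $\varepsilon(1),\ldots,\varepsilon(T)$ be independent standard Gaussians. At time $t$, both agents observe $\varepsilon(s)$ for $s<t+H$. Put
$$\mu(t)=\sum_{s=t}^T\varepsilon(s),\qquad\nu(t)=\sum_{s=t}^{\min(t+H-1,T)}\varepsilon(s).$$
Agent 1 also observes its noise $N$, defined by $(1-z)N=\mu+b\nu$. It therefore knows $\mu(t)$ at time $t$. Both agents have ramping costs:
$$X_1=(1-z)(U_1-N),\quad J_1=\tfrac12\sum_tX_1(t)^2;\qquad X_2=(1-z)U_2,\quad J_2=\tfrac1{2b}\sum_tX_2(t)^2.$$

Set $\pi_I=\sum_{s\le T}\varepsilon(s)\beta_I(s)$, which is public on date $t_I$. Agent $i$ then pays $\sum_s\varepsilon(s)U_i(s)$. Up to a term it cannot affect, this equals $\sum_t\mu(t)X_i(t)$. The best responses are
$$X_1(t)=-\mu(t),\qquad X_2(t)=-b\,\mathbb E[\mu(t)\mid\mathcal G_2(t)]=-b\nu(t).$$
They satisfy energy balance, so they give an equilibrium. Its expected cost is at least $a/2$, where $a=\mathbb E\sum_t\mu(t)^2=T(T+1)/2$.

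A centralized controller can choose $U_1=N=-U_2$. Its expected cost is
$$\frac1{2b}\,\mathbb E\sum_t\big(\mu(t)+b\nu(t)\big)^2\le\frac ab+bTH\le\frac{3a}b .$$
The ratio is at least $b/6$. ∎

Our remaining lower bounds use secret sharing, which lets pooled signals reveal a future that no single agent can predict. Let $J_{\rm cau}$ be the least expected cost of a controller that knows the models and the law, but observes only past and present noises.

**Lemma 5.** Let $M\ge2$, and let each $J_i$ be finite, convex and coercive. Suppose the noises are functions of a variable $\xi$ that is uniform on a finite set. There are signals for which $J_{\rm cen}=\mathbb E J^\star$, while every market has an equilibrium with expected cost $J_{\rm cau}$.

*Proof.* Identify the finite set with a cyclic group, and let $\eta$ be uniform on it and independent of $\xi$. All agents observe all noises causally. At time 1, agent 1 also sees $\eta$ and agent 2 sees $\xi+\eta$. Pooling reveals $\xi$, so $J_{\rm cen}=\mathbb E J^\star$.

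The problem defining $J_{\rm cau}$ is a finite-dimensional convex program with linear constraints. It has a solution $U$ and a multiplier process $\lambda$, both adapted to the noises. Each $U_i$ minimizes $\mathbb E[J_i+\sum_t\lambda(t)U_i(t)]$ among such adapted processes.

Price each contract at the conditional expectation of $\sum_s\lambda(s)\beta_I(s)$ given the noises up to $t_I$. Each extra signal is by itself independent of $\xi$. Hence every strategy has expected payment $\mathbb E\sum_t\lambda(t)U_i(t)$, evaluated at the dispatch it produces. Conditioning on the extra signal shows that it gives no advantage. So $U$ is an equilibrium dispatch. ∎

## X. The Case of Linear Quadratic Systems

The LQG scheme of [1] quotes, on every date $r$, a price $\pi_r(s)$ for energy at each time $s\ge r$. We call the market with these contracts the *full forward market*. It spans the tree, so Theorem 2 applies.

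For quadratic agents with outputs of the form (1), we can determine the exact worst case. This class includes scalar linear quadratic agents with state coefficient in $[0,1]$ and costs on both state and input.

**Theorem 4.** Suppose each $\varphi_c(s)$ is a positive multiple of $s^2$ and each $G_c$ has the form (1). Every equilibrium of the full forward market with square-integrable prices satisfies
$$\mathbb E J\le2\,\mathbb E J^\star\le2J_{\rm cen}.$$
The factor $2$ cannot be lowered, even relative to $J_{\rm cen}$ and with two scalar agents.

The idea is that an agent who learns what it should have done earlier makes up the missed actions in reverse order. Define the causal operator $F_r$ by
$$(F_rx)(t)=\begin{cases}x(t)+x(2r-1-t),&t\ge r,\\0,&t<r.\end{cases}$$
It fixes every sequence that vanishes before $r$.

**Lemma 6.** For $G$ of the form (1), $\|GF_rx\|^2\le2\|Gx\|^2$ in the Euclidean norm on $[1,T]$.

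*Proof.* First take $G=(1-az)^{-1}$ with $0\le a<1$, and $x\in\ell^2$ on the infinite horizon. Split $Gx=f^-+f^+$ into its parts before time $r$ and from time $r$ on. The operator $GF_rG^{-1}$ fixes $f^+$.

Put $v_0=f^-(r-1)$ and $v_1(z)=\sum_{j\ge0}f^-(r-2-j)z^j$. With time counted from $r$, the sequence $F_r(1-az)f^-$ has generating function $(1-a)v_0+(z-a)v_1(z)$. So $GF_rG^{-1}f^-$ has generating function
$$\frac{(1-a)v_0}{1-az}+\frac{z-a}{1-az}\,v_1(z).$$
The two terms are orthogonal, because pairing with $(1-az)^{-1}$ evaluates at $z=a$, where the second term vanishes. Also $|(z-a)/(1-az)|=1$ on the unit circle. The squared norm is therefore
$$\frac{1-a}{1+a}\,v_0^2+\|v_1\|^2\le\|f^-\|^2 .$$
Hence $\|GF_rx\|\le\|f^+\|+\|f^-\|\le\sqrt2\,\|Gx\|$.

Now let $G$ be as in (1), with all $a_l<1$. The autocorrelation of its impulse response at lag $j$ is $\sum_lw_lG(a_l)a_l^{|j|}$. Thus, on the unit circle,
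$$|G|^2=\sum_l\frac{w_lG(a_l)(1-a_l^2)}{|1-a_lz|^2}.$$
The weights are positive, so the infinite-horizon inequality extends to $G$.

For the finite horizon, extend $x$ so that $Gx=0$ after time $T$. The extension lies in $\ell^2$ because $\operatorname{Re}G>0$ on the closed disc. Apply the inequality and discard times after $T$. The case $a_l=1$ follows by continuity. ∎

*Proof of Theorem 4.* For $2\le r\le s$ and every agent $i$,
$$\mathbb E[\pi_r(s)\mid\mathcal G_i(r-1)]=\pi_{r-1}(s).\tag{8}$$
Otherwise the agent could gain by buying or selling one unit on date $r-1$ and reversing the trade on date $r$.

Let $\Delta_1^i=\mathbb E[\,\cdot\mid\mathcal G_i(1)]$, and let $\Delta_r^i=\mathbb E[\,\cdot\mid\mathcal G_i(r)]-\mathbb E[\,\cdot\mid\mathcal G_i(r-1)]$ for $r\ge2$. These are mutually orthogonal projections in $L^2$, and they commute with deterministic operators on sequences. The noises are square integrable because $\mathbb E J_i(0)<\infty$. So is $U^\star$, which is linear in them.

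Consider the strategy that buys the profile $F_r\Delta_r^iU_i^\star$ on each date $r$. Its dispatch is $\hat U_i=\sum_rF_r\Delta_r^iU_i^\star$. For $c\in\mathcal C_i$, the sequence $\Delta_r^iN_c$ vanishes before $r$. Hence $\sum_rF_r\Delta_r^iN_c=N_c$. Orthogonality and Lemma 6 give
$$\mathbb E\|G_c(\hat U_i-N_c)\|^2=\sum_r\mathbb E\|G_cF_r\Delta_r^i(U_i^\star-N_c)\|^2\le2\,\mathbb E\|G_c(U_i^\star-N_c)\|^2 .$$
Thus $\mathbb E J_i(\hat U_i)\le2\,\mathbb E J_i(U_i^\star)$.

Put $\pi_0=0$. By (8), the expected payment of this strategy is
$$\sum_r\mathbb E\langle\Delta_r^i\pi_r,F_rU_i^\star\rangle=\sum_r\mathbb E\langle\pi_r-\pi_{r-1},F_rU_i^\star\rangle,$$
where the inner products run over $s\ge r$. The right side is the same linear functional of $U_i^\star$ for every agent, so these payments sum to zero. Summing the equilibrium conditions gives $\mathbb E J\le2\,\mathbb E J^\star$.

For tightness, fix $v>0$ and put $\gamma=v^2/(1+v)$, $\rho=1/(1+v)$ and $T=2n$. Agent 1 has state $X=(1-z)^{-1}(U_1+\xi\delta_n)$, where $\xi$ is a fair sign. Its one-step cost is $\gamma X^2+U_1^2/2$, and that of agent 2 is $U_2^2/2$. Under energy balance,
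$$J=\sum_t\Big[\gamma X(t)^2+\big(X(t)-X(t-1)-\xi\delta_n(t)\big)^2\Big].$$

With foresight, take $X(t)=-\frac\xi2\rho^{n-1-t}$ for $1\le t<n$, and $X(t)=\frac\xi2\rho^{t-n}$ for $t\ge n$. Since $(\gamma+(1-\rho)^2)/(1-\rho^2)=v$, this gives $J^\star\le v/2+o(1)$ as $n\to\infty$.

Without foresight, $X(n-1)$ is independent of $\xi$. By dynamic programming, the cost from time $n$ on is at least $(X(n-1)+\xi)^2\,v_n/(1+v_n)$, where $v_0=\gamma$ and $v_{j+1}=\gamma+v_j/(1+v_j)$. The sequence $v_j$ increases to $v$, so $J_{\rm cau}\ge v/(1+v)-o(1)$.

Apply Lemma 5, let $n\to\infty$, and then let $v\to0$. ∎

## XI. The Role of the Assumptions

**Theorem 5.** The ratio $J_{\rm cau}/\mathbb E J^\star$ is unbounded if any one of the following is dropped:

- (a) the slope bound in Assumption 1;
- (b) evenness of the costs;
- (c) the upper growth bound in Assumption 2.

In each case, no scheme that observes only past and present noises satisfies the conclusion of Theorem 1. Nor does any choice of markets keep all equilibria within a fixed factor of $J_{\rm cen}$.

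*Proof.* The last assertion follows from Lemma 5 and the examples below.

(a) Let $T=M$ and $\theta_j=2\pi j/M$. Agent $j$ has one output, with $G_j=1-2z\cos\theta_j+z^2$ and $\varphi_j(s)=s^2$. The only nonzero noise is $N_1=-\xi\delta_M$, where $\xi$ is a fair sign. With $V_j=U_j-N_j$, balance reads $\sum_jV_j=\xi\delta_M$.

The choice $V_j(t)=\xi t\cos(\theta_jt)/M^2$ is balanced and has $|G_jV_j|\le2/M^2$. So $J^\star\le4/M^2$. For a causal controller, inputs before time $M$ do not depend on $\xi$. The differences between the two possible values of each output at time $M$ therefore sum to $2$. Cauchy–Schwarz gives $J_{\rm cau}\ge1/M$.

(b) Let $T=n+4n^2$, and let $\xi$ be uniform on $\{n+1,\ldots,T\}$. Agent 1 has one-step cost $U_1^2/n+n((1-z)U_1)^2$. Agent 2 has one-step cost $\varphi(U_2-\delta_\xi)$, where $\varphi(s)=s^2/n$ for $s\ge0$ and $\varphi(s)=ns^2$ for $s<0$. The dispatch $U_2(t)=(1-|t-\xi|/n)_+$ shows that $J^\star\le6$.

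For a causal controller, let $\bar u$ be the path of $U_2$ before the pulse arrives. If $\bar u(t-1)\le1/3$, a pulse at $t$ costs at least $n/9$, through either ramping or shortage. If this holds for at least $n^2$ of the first $2n^2$ possible dates, the expected cost is at least $n/36$. Otherwise $\bar u$ exceeds $1/3$ at least $n^2$ times in that range. This costs at least $n/9$ whenever $\xi$ lies in the second half. Thus $J_{\rm cau}\ge n/36$.

(c) Let $T=2$, and give both agents the cost $\varphi(s)=(|s|-1)_+^2$. Their outputs are $(1-z)U_1$ and $U_2-3\xi\delta_2$, where $\xi$ is a fair sign. The only balanced dispatch of zero cost has $U_2=(\xi,2\xi)$. It is not causal, so $J^\star=0<J_{\rm cau}$. ∎

## XII. Concluding Remarks

For damped linear agents with even convex costs of superlinear power growth, fewer than two prices per period on average keep the system within a constant factor of the centralized optimum. The guarantee holds pathwise under an explicit bidding rule, and in expectation at every price-taking equilibrium. It needs contracts of long maturity, but neither contingent contracts nor a shared model of the uncertainty.

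We have not optimized the general constant $C$, and the value given by the proof is large. Only the factor in Theorem 4 is sharp. Theorems 2 and 4 do not assert that an equilibrium exists, although the auctions of Algorithm 1 always clear. Market power, risk aversion and hard operating limits are outside our results. We do not know whether the condition $p>1$ can be removed.
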